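# The Memory–Sample Trade-off in Multi-block Min-max Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop methods for multi-block min-max bilevel optimization store a dual iterate and a lower-level iterate for each of the $m$ blocks, $D$ coordinates per block. We determine how many samples this memory saves.

We consider nonconvex problems with strongly concave duals, strongly convex lower levels and mean-square smooth stochastic oracles. The primal variable has a shared part and one head per block, and stationarity is measured by the shared gradient norm plus the average head gradient norm. With $bmD$ bits of memory, the optimal number of oracle calls for reaching an $\epsilon$-stationary point is
$$\widetilde\Theta\big(m\,\epsilon^{-3}+\sqrt m\;4^{-b}\,\epsilon^{-4}\big).$$
This holds for $2\le m\le\epsilon^{-2}/\mathrm{polylog}(1/\epsilon)$, in high dimension, when the storage needed for primal vectors fits in memory and is at most $mD$ bits. The lower bound covers all randomized algorithms. The upper bound counts samples and memory, not running time.

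Without heads, our bounds differ by a factor $\widetilde O(m)$. They still show that, for fixed $m\ge2$, a constant number of bits per coordinate forces the rate $\epsilon^{-4}$.

## 1 Introduction

The subject of this paper is the problem
$$
\begin{aligned}
&\min_{x=(x_0,x_1,\dots,x_m)}F(x):=\frac1m\sum_{i=1}^m\Phi_i(x_0,x_i),\qquad \Phi_i(u):=\max_{\alpha\in\mathcal A}f_i(u,\alpha,y_i(u)) &&\text{(upper)}\\
&\text{s.t. } y_i(u)=\arg\min_{y\in\mathbb R^{d_y}}g_i(u,y),\qquad i=1,\dots,m. &&\text{(lower)}
\end{aligned}\tag{1}
$$
Here $x_0\in\mathbb R^{d_0}$ is shared, $x_i\in\mathbb R^{d_1}$ is the *head* of block $i$, and $\mathcal A\subseteq\mathbb R^{d_\alpha}$. The functions $f_i$ and $g_i$ are expectations, strongly concave in $\alpha$ and strongly convex in $y$ respectively. We write $D=d_\alpha+d_y$.

For $d_1=0$, this is the problem introduced by Hu, Zhong and Yang [1]. Both of their applications to multi-task AUC maximization have heads, with $x_0$ a shared encoder.

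The algorithms of [1] and their variance-reduced relatives keep an estimate of $(\alpha_i,y_i)$ for every block. This state can be very large. In compositional AUC training, each $y_i$ is a copy of the whole network. One could instead discard the state, store it for only some blocks, or compress it. We ask how many samples the best algorithm needs when its memory is limited.

### 1.1 Related work

**Methods with per-block state.** Under bounded variance, [1] obtains $O(m\epsilon^{-4})$ sample complexity. With smooth samples, $O(m\epsilon^{-3})$ is known for multi-block bilevel problems [2, 3] and for coupled compositional problems [4]. These methods store full-precision vectors for every block.

**Methods without per-block state.** The rate $\widetilde O(\epsilon^{-4})$ can be reached without warm starts. This is shown in [5] for one lower-level problem, and in [6] for many by multilevel Monte Carlo. These results leave open whether a stateless method can reach the exponent 3.

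**Oracle lower bounds.** Chains of hidden directions give the optimal rates for smooth nonconvex minimization [7, 8]. Related bounds cover finite sums [9, 10] and single-block bilevel problems with first-order oracles [11]. None of them restricts memory. We borrow the soft projection and the rare-revelation oracle from [7, 8]. Hiding a chain densely across the components of a sum also appears in [10].

**Memory-constrained learning and optimization.** Trade-offs between memory and samples or queries are known for parity learning [12], linear regression [13] and nonsmooth convex optimization [14]. We know of none for bilevel or min-max problems of the form (1). Our union bound over memory states in a time window follows Borodin and Cook [15].

### 1.2 Our Contributions

In Section 2 we give an algorithm that stores $b$ bits per block coordinate, in addition to primal vectors. With mean-square smooth oracles it uses $\widetilde O(m\epsilon^{-3}+\sqrt m\,4^{-b}\epsilon^{-4})$ calls. The main difficulty is that rounding errors accumulate when a moving solution is compressed repeatedly. We avoid this by recovering erased checkpoints exactly from the current one.

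In Section 3 we prove a matching lower bound for high-dimensional problems with heads, when $2\le m\le\epsilon^{-2}/\log^{13}(1/\epsilon)$. The algorithm may choose its blocks adaptively and encode its state in any way. For problems without heads we prove the same bound divided by $m$.

## 2 Proposed Algorithms and Convergence Analysis

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto $\mathcal A$. The parameters $\mu,L,\Delta$ below are fixed. Constants $c,C$ may depend on them in the upper bound, and are universal in the lower bound. The notation $\widetilde O$ hides a power of $\log(m/\epsilon)$ whose exponent may depend on $L/\mu$.

**Definition 2.1.** Let
$$\mathcal G(x)=\|\nabla_{x_0}F(x)\|+\frac1m\sum_{i=1}^m\|\nabla_{x_i}\Phi_i(x_0,x_i)\|.$$
A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal G(\hat x)\le\epsilon$.

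We have $\mathcal G\ge\|\nabla F\|$, with equality when $d_1=0$. With heads, $\|\nabla F\|$ is too weak a measure, because even untrained heads contribute only $O(m^{-1/2})$ to it. A root-mean-square analogue of $\mathcal G$ is used in personalized learning [16].

**Assumptions.** We use conditions of the type in [1], together with the mean-square smoothness that variance reduction requires.

**Assumption 2.2.** The set $\mathcal A$ is closed and convex, and contains $0$. Each $f_i$ is $C^1$ and $\mu$-strongly concave in $\alpha$. Each $g_i$ is $C^2$ and $\mu$-strongly convex in $y$. Moreover, $F(0)-\inf F\le\Delta$, and $\|\nabla_\alpha f_i\|,\|\nabla_yg_i\|\le L$ at the origin.

**Assumption 2.3.** An oracle call names a block $i$ and two points $(u,\alpha,y)$. One fresh sample $\zeta$ is used to return, at both points, unbiased estimates of
$$\nabla_\alpha f_i,\quad\nabla_yg_i,\quad\nabla_uf_i,\quad\nabla_yf_i,\quad\nabla^2_{uy}g_i,\quad\nabla^2_{yy}g_i .$$
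The first two have variance at most $L^2$, and the other four have second moment at most $L^2$. Each estimate $X$ satisfies $\mathbb E\|X(a;\zeta)-X(a';\zeta)\|^2\le L^2\|a-a'\|^2$ for all points $a,a'$.

**Definition 2.4.** An algorithm *with memory $S$* runs as a sequence of *visits*. In a visit it makes one or more adaptive calls to a single block of its choice, with unlimited scratch space. Between visits it retains $S$ bits. A random seed and the number of calls made so far are available for free. Its cost is the worst-case number of calls.

Every algorithm whose total memory is $S$ bits satisfies this definition.

**Transport of block variables.** Put $\eta=\mu/L^2$ and $\theta=\sqrt{1-\mu^2/L^2}$. We represent the dual variable as $\alpha=\Pi p$, as in the normal map of [17]. For $w=(p,y)\in\mathbb R^D$, define
$$P_i(u,w)=\big(\Pi p+\eta\nabla_\alpha f_i(u,\Pi p,y),\ \ y-\eta\nabla_yg_i(u,y)\big),\qquad |w|^2=\|p\|^2+\frac{4\|y\|^2}{(1-\theta)^2}.$$
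Each component of $P_i$ is $\theta$-Lipschitz in its own variable, and the first is 1-Lipschitz in $y$. Hence $P_i(u,\cdot)$ contracts $|\cdot|$ by the factor $\bar\theta=(1+\theta)/2$. Its fixed point $w_i(u)$ encodes the dual and lower-level solutions. It is $C$-Lipschitz in $u$, and $|w_i(0)|\le C$.

The residual $\mathcal R_u(w)=w-P_i(u,w)$ is therefore a bijection, and we define the *transport*
$$\mathcal T_{u\to u'}=\mathcal R_{u'}^{-1}\circ\mathcal R_u .$$
This map is $K$-Lipschitz with $K=2/(1-\bar\theta)$, and
$$\mathcal T_{u'\to u''}\circ\mathcal T_{u\to u'}=\mathcal T_{u\to u''},\qquad \mathcal T_{u\to u}=\mathrm{id},\qquad\mathcal T_{u\to u'}(w_i(u))=w_i(u').\tag{2}$$
Throughout the upper bound, distances in $\mathbb R^D$ refer to $|\cdot|$.

### 2.1 The Proposed Algorithms

We use three stochastic routines, constructed in Lemmas 2.5 and 2.6.

- $\mathrm{Solve}(u,\varrho)$ finds $w_i(u)$ to accuracy $\varrho$ from scratch, with about $\varrho^{-2}$ calls.
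- $\mathrm{Move}(w,u,u',\varrho)$ finds $\mathcal T_{u\to u'}(w)$ to accuracy $\varrho$, with about $\|u-u'\|^2/\varrho^2$ calls.
- $\widehat G_i(u,w)$ estimates $\nabla\Phi_i(u)$ when $w$ is close to $w_i(u)$.

**Tracking with one stored vector.** Let $n=\lceil\log_2(1/\epsilon)\rceil$, $Q=2^n$ and $J=\lfloor\log_2n\rfloor+1$. For $l=0,\dots,J$, set
$$q_l=2^{\,n-\lfloor n/2^l\rfloor},\qquad\tau_l(k)=q_l\lfloor k/q_l\rfloor,\qquad\varrho_l=\frac{\epsilon}{4K}(8K)^{l-J}.$$
Then $q_0=1$, $q_J=Q$, and
$$q_{l+1}^2/q_l\le2Q,\qquad\epsilon/\varrho_0=\widetilde O(1).\tag{3}$$
Fix a maximal $\varrho_l$-separated set $\mathcal N_l\subset\mathbb R^D$. Let $[v]_l$ be a point of $\mathcal N_l$ nearest to $v$, so that $|v-[v]_l|\le\varrho_l$.

Algorithm 1 has one checkpoint per level, as in nested variance reduction [18]. Unlike that method, it stores only the finest checkpoint. It recovers a coarser one by transporting backwards and rounding to the coarser net, which removes the error exactly.

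> **Algorithm 1: Tracker for one block**
>
> Input, given online: at most $Q$ points $u^0,u^1,\dots$ with $\|u^k-u^{k-1}\|\le2\epsilon$.
>
> *Step $0$.* Set $v_J=[\mathrm{Solve}(u^0,\varrho_J)]_J$, and $v_l=[v_{l+1}]_l$ for $l=J-1,\dots,0$. Keep only $w^0=v_0$.
>
> *Step $k\ge1$.* Let $j$ be the largest index with $q_j\mid k$, and set $v_0=w^{k-1}$.
> 1. For $l=0,\dots,j$: $\ v_{l+1}=[\mathrm{Move}(v_l,u^{\tau_l(k-1)},u^{\tau_{l+1}(k-1)},\varrho_l)]_{l+1}$.
> 2. For $l=j,\dots,0$: $\ v_l=[\mathrm{Move}(v_{l+1},u^{\tau_{l+1}(k)},u^{\tau_l(k)},\varrho_l)]_l$.
> 3. Keep only $w^k=v_0$.

**Compressing the stored vector.** We use coding with side information [19], as is done in distributed mean estimation [20]. Let $R=(2^b-1)\varrho_0/4$. By comparing volumes, a ball of radius $2R$ contains at most $(1+4R/\varrho_0)^D=2^{bD}$ points of $\mathcal N_0$. Greedy coloring with at most $2^{bD}$ colors therefore gives different colors to any two net points within distance $2R$.

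If $R\ge2\epsilon$, we are in *stateful mode* and retain only the color of $w^k$. Lemma 2.7 shows that $w^k$ is within $\epsilon$ of $w_i(u^k)$. So $w^k$ is the unique net point of its color within distance $R$ of $\mathrm{Solve}(u^k,R/2)$, and the next visit decodes it in this way.

If $R<2\epsilon$, we are in *stateless mode* and restart the tracker at each visit.

**Updating the primal variables.** Algorithm 2 applies the recursive estimator of [21, 9] twice: over the samples within a block, and over the blocks. Put $I=\lceil\sqrt m\rceil$ and $T=\lceil\epsilon^{-2}\rceil$. Iteration $t$ is *full* if $I\mid t$ or $Q\mid t$, and then it visits every block. Any other iteration visits a list $I_t$ of $I$ independent uniform blocks.

All trackers start at $t=0$. In stateful mode they restart whenever $Q\mid t$. In stateless mode, the tracker of block $i$ restarts at $t$ if that block was visited at $t-1$.

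> **Algorithm 2: Multi-block method with compressed state**
>
> Set $x^0=0$ and draw $\hat t$ uniformly from $\{0,\dots,T-1\}$. For $t=0,\dots,\hat t-1$:
> 1. For each $i$, give $u_i^t=(x_0^t,x_i^t)$ to its tracker and obtain $w_i^t$.
> 2. At a restart, let $z_i^t$ be the mean of $Q^2$ copies of $\widehat G_i(u_i^t,w_i^t)$. Otherwise let $z_i^t-z_i^{t-1}$ be the mean of $Q$ copies of $\widehat G_i(u_i^t,w_i^t)-\widehat G_i(u_i^{t-1},w_i^{t-1})$, using common samples within each difference.
> 3. Split $z_i^t=(z_{i,0}^t,z_{i,1}^t)$ into its shared and head parts. Set $x_i^{t+1}=x_i^t-\epsilon z_{i,1}^t/\|z_{i,1}^t\|$.
> 4. If $t$ is full, set $\bar z^t=\frac1m\sum_iz_{i,0}^t$. Otherwise set $\bar z^t=\bar z^{t-1}+\frac1I\sum_{i\in I_t}(z_{i,0}^t-z_{i,0}^{t-1})$.
> 5. Set $x_0^{t+1}=x_0^t-\epsilon\bar z^t/\|\bar z^t\|$.
>
> Return $x^{\hat t}$.

Lines 1–3 are executed lazily. Their steps for block $i$ are postponed until its next visit, and a final pass completes all pending steps. We use the convention $0/0=0$. The means in line 2 and the steps in lines 3 and 5 are rounded coordinatewise to multiples of $\epsilon^2/\sqrt{d_0+d_1}$.

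### 2.2 Convergence Analysis

The proofs are in Appendix A. The first two lemmas supply the routines.

**Lemma 2.5.** *Under Assumptions 2.2 and 2.3, Solve and Move can reach accuracy $\varrho$ with failure probability at most $\chi\le1/2$, using respectively*
$$O\Big((1+\varrho^{-2})\log\big(2+\tfrac{1+\|u\|}{\varrho}\big)\log\tfrac1\chi\Big)\quad\text{and}\quad O\Big(\big(1+\tfrac{\|u-u'\|^2}{\varrho^2}\big)\log\big(2+\tfrac{\|u-u'\|}{\varrho}\big)\log\tfrac1\chi\Big)$$
*calls.*

**Lemma 2.6.** *Under the same assumptions, $\nabla\Phi_i$ is bounded by $C$ and is $C$-Lipschitz. There is an estimator $\widehat G_i$ that uses $O(\log(1/\epsilon))$ calls, has second moment at most $C$, is $C$-Lipschitz in mean square, and satisfies*
$$\|\mathbb E\widehat G_i(u,w)-\nabla\Phi_i(u)\|\le C|w-w_i(u)|+\epsilon .$$

The next lemma shows that rounding errors do not accumulate.

**Lemma 2.7.** *Suppose that $\|u^0\|\le C/\epsilon$ and that every use of Solve and Move in Algorithm 1 reaches its accuracy. Then $|w^k-w_i(u^k)|\le\epsilon$ for all $k$. With $\chi=(\epsilon/m)^C$, steps $0,\dots,k$ use $\widetilde O(\epsilon^{-2}+k/\epsilon)$ calls.*

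**Theorem 2.8.** *Under Assumptions 2.2 and 2.3, for every $m\ge1$, $b\ge0$ and $\epsilon\le1/4$, Algorithm 2 returns $\hat x$ with $\mathbb E\,\mathcal G(\hat x)\le C\epsilon$. It uses*
$$\widetilde O\big(m\epsilon^{-3}+\sqrt m\,4^{-b}\epsilon^{-4}\big)$$
*calls and has memory $bmD+S_0$, where*
$$S_0=O\big((\sqrt m\,d_0+md_1)\log^2(m(d_0+d_1)/\epsilon)\big).$$

**Remark.** Running the method with $\epsilon/C$ gives an $\epsilon$-stationary point. The overhead $S_0$ does not depend on $D$. We make no claim that rounding to the nets or decoding the colors is computationally efficient.

## 3 Lower Bounds

### 3.1 The Hard Instances

The objective is a chain of $T$ stages. Passing a stage requires a hidden vector from almost every block. A block shows its vector only when it is queried close to its dual and lower-level solution. That solution must therefore be remembered or learned again at every stage.

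Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'\le2$. Put $\ell(s)=\sqrt{1+\|s\|^2}$ and $\rho(s)=\nabla\ell(s)=s/\ell(s)$. The construction has integer parameters $T,M$ and real parameters $0<\omega\le\delta\le1/64$. Set $\beta=\delta/64$.

Write $x_0=(s_1,\dots,s_T)$ with $s_t\in(\mathbb R^M)^m$, and $x_i=(h_{1,i},\dots,h_{T,i})$ with $h_{t,i}\in\mathbb R^M$. Draw independent uniform unit vectors $e_{t,i}$ in the $i$-th factor of $(\mathbb R^M)^m$, and $e'_{t,i}$ in $\mathbb R^M$. Define
$$a_{t,i}=\langle e_{t,i},\rho(s_t)\rangle,\qquad\bar a_t=\frac1{\sqrt m}\sum_ia_{t,i},\qquad c_{t,i}=\langle e'_{t,i},\rho(h_{t,i})\rangle,$$
$$\gamma_t=\sin^2\!\Big(\frac\pi2\,\Gamma\big(\tfrac{\bar a_t-1+2\delta}{\delta}\big)\Big),\qquad\Psi_t=\bar a_t\,\Gamma\big(\tfrac{\bar a_t-1+3\delta}{\delta}\big),\qquad\pi_t=\gamma_1\cdots\gamma_{t-1}(1-\gamma_t),$$
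$$U_{t,i}=2c_{t,i}+\beta\sqrt m\,a_{t,i}\,\Gamma(4c_{t,i}-1),\qquad V_{t,i}=2c_{t,i}\,\Gamma(2-c_{t,i}^2/\omega^2).$$
The unscaled block objective and its *mask* are
$$\phi_i=\sum_{t=1}^T\Big[-6\gamma_t-\Psi_t-\pi_tU_{t,i}+\beta\delta^2\ell(s_t)+\delta^2\ell(h_{t,i})\Big],\qquad\psi_i=\sum_{t=1}^T\pi_tV_{t,i}.$$
For the version without heads, delete the variables $h_{t,i}$ and put $U_{t,i}=V_{t,i}=\beta\sqrt m\,a_{t,i}$.

Given a length scale $\lambda$, set
$$\nu=\frac{1024\,\epsilon}{\delta^5},\qquad T=\Big\lfloor\frac1{13\nu\lambda}\Big\rfloor,\qquad\Phi_i(u)=\nu\lambda\,\phi_i(u/\lambda),\qquad H_i(u)=\nu\lambda\,\psi_i(u/\lambda).$$
Let $\sigma=\nu$ with heads, and $\sigma=\sqrt m\,\nu/\delta$ without heads. We remove the mask in two different ways.

**Key instance.** Take $\delta=1/(64(1+b))$, $\lambda=\sqrt m\,\nu/\delta^2$ and $\omega=\delta^2/\sqrt m$. Draw independent *keys* $k_i\sim\mathcal N(0,I_D/D)$. A sample of block $i$ is $\zeta=(\zeta^\alpha,\zeta^y)\sim\mathcal N(k_i,I_D/D)$. Write $w=(\alpha,y)$, and let $R_0=C_1\sigma$ for a large universal constant $C_1$. Define
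$$f_i(u,w;\zeta)=\Phi_i(u)+\Big[1-\Gamma\Big(2-\frac{2\|w-k_i\|^2}{R_0^2}\Big)\Big]H_i(u)-\frac{\|\alpha\|^2}2+\langle\zeta^\alpha,\alpha\rangle,$$
$$g_i(u,y;\zeta)=\frac{\|y\|^2}2-\langle\zeta^y,y\rangle .$$
A call is a *hit* if one of its two points has $\|w-k_i\|\le R_0$.

**Coin instance.** Take $\delta=\omega=1/64$ and $\lambda=1$. With $\zeta\sim\mathrm{Bernoulli}(\sigma^2)$, define
$$f_i=\Phi_i(u)+(1-\zeta/\sigma^2)H_i(u)-\|\alpha\|^2/2,\qquad g_i=\|y\|^2/2 .$$
A call is a *hit* if $\zeta=1$.

In both instances $\mathcal A=\mathbb R^{d_\alpha}$, and the oracle returns derivatives of the sample functions. A call that is not a hit sees $\Phi_i$ only through the masked sum $\Phi_i+H_i$.

### 3.2 Complexity Analysis

The proofs are in Appendix B. The three lemmas below assume $m\ge2$ and
$$\sqrt m\,\nu/\delta\le1/26,\tag{4}$$
which implies $T\ge2$. At a point $x$ of the scaled problem, quantities such as $\bar a_t$ are evaluated at $x/\lambda$.

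**Lemma 3.1.** *The coin instance satisfies Assumptions 2.2 and 2.3 with $\mu=1/2$, $\Delta=1$ and a universal constant $L=L_0$. So does the key instance when $\max_i\|k_i\|\le2$. In both, the block objectives equal $\Phi_i$ up to additive constants, and $\bar a_T<1-\delta$ implies $\mathcal G(x)\ge4\epsilon$.*

Let $r=\lceil(1-8\delta)m\rceil\ge2$. Divide a run into consecutive *stages*. A stage ends as soon as it contains hits on $r$ distinct blocks.

**Lemma 3.2.** *Consider any algorithm making at most $N\ge1$ calls, and let $M\ge60NTm^2/\delta^4$. With probability at least $0.9$, either $T$ stages end or the output has $\bar a_T<1-\delta$.*

Memory enters only through the next lemma.

**Lemma 3.3.** *Run an algorithm with memory $S$ and at most $N$ calls on the key instance. Put*
$$n_*=\frac{r\,4^{-S/(rD)}}{4eR_0^2}.$$
*The probability that some $\lfloor n_*\rfloor$ consecutive calls, beginning at the start of a visit, contain hits on $r$ distinct blocks is at most $N(2n_*)^r2^{-rD}$.*

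**Theorem 3.4.** *There are universal constants $c,C,\epsilon_0>0$ with the following property. Let $\mu\le1/2$, $L\ge L_0$, $\Delta\ge1$ and $\epsilon\le\epsilon_0$, and suppose that*
$$2\le m\le\epsilon^{-2}/\log^{13}(1/\epsilon),\qquad d_0\ge\epsilon^{-C},\qquad D\ge C\log(1/\epsilon).$$
*Suppose that an algorithm with memory $S=bmD$ and at most $N$ calls finds an $\epsilon$-stationary point of every instance satisfying Assumptions 2.2 and 2.3.*

*(a) If $d_1\ge\epsilon^{-C}$, then*
$$N\ge c\Big(m\epsilon^{-3}+\frac{\sqrt m\;4^{-b}}{(1+b)^{24}}\,\epsilon^{-4}\Big).$$

*(b) If $d_1=0$, the same bound holds after division by $m$.*

**Corollary 3.5.** *Under the conditions of Theorem 3.4(a), if $S_0\le\min\{S,mD\}$, then the optimal number of calls is*
$$\widetilde\Theta\big(m\epsilon^{-3}+\sqrt m\,4^{-S/(mD)}\epsilon^{-4}\big).$$

**Corollary 3.6.** *Let $d_1=0$, and keep the conditions of Theorem 3.4 other than the range of $m$. Put $k=\max\{2,\lceil S/D\rceil\}$. If $k\le\min\{m,1/\epsilon\}$ and $\epsilon$ is small enough, then $N\ge c\,\epsilon^{-4}/\sqrt k$.*

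**Remark.** In the setting of Corollary 3.5, and up to logarithmic factors, each additional bit per coordinate divides the sample complexity by four until it reaches $m\epsilon^{-3}$. This happens at
$$b=\tfrac12\log_2\frac1{\epsilon\sqrt m}\pm O(\log\log(1/\epsilon)).$$
Corollary 3.6 uses exactly the formulation and stationarity measure of [1]. Once $m\ge k$, an algorithm with $D\cdot\mathrm{polylog}(1/\epsilon)$ bits needs $\epsilon^{-4}/\mathrm{polylog}(1/\epsilon)$ calls. The key instance has Lipschitz sample gradients and allows $d_\alpha=0$ or $d_y=0$. The memory term thus applies to pure bilevel problems and to pure min-max problems.

## 4 Application to Multi-task Deep AUC Maximization

In the compositional AUC formulation of [1], $x_0$ is the encoder. The head $x_i$ consists of a classifier and two scalars, and $y_i$ is an adapted copy of the network. Hence $D\ge d_0$, and $S_0\le mD$ once $\sqrt m$ and $D/d_1$ exceed logarithmic factors.

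Whenever Assumptions 2.2 and 2.3 hold, Theorem 2.8 reaches $\widetilde O(m\epsilon^{-3})$ calls while storing at most $\frac12\log_2(1/\epsilon)$ bits per weight of each copy. The lower bound concerns the whole problem class, not AUC losses in particular. In the partial AUC formulation of [1] we have $D=2$, so the heads dominate the memory.

## 5 Conclusion and Future Work

For high-dimensional problems with heads, under the conditions of Corollary 3.5, we have determined the memory–sample curve up to logarithmic factors. Two questions remain. Without heads, our bounds fix the dependence on $\epsilon$ and $b$ but leave a factor $m$. It also remains to attain the same curve with efficiently decodable codes.

## References

[1] Q. Hu, Y. Zhong, T. Yang. Multi-block min-max bilevel optimization with applications in multi-task deep AUC maximization. NeurIPS, 2022.

[2] Z. Guo, Q. Hu, L. Zhang, T. Yang. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266.

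[3] Q. Hu, Z.-H. Qiu, Z. Guo, L. Zhang, T. Yang. Blockwise stochastic variance-reduced methods with parallel speedup for multi-block bilevel optimization. ICML, 2023.

[4] W. Jiang, G. Li, Y. Wang, L. Zhang, T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. NeurIPS, 2022.

[5] R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. arXiv:2202.03397.

[6] Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. NeurIPS, 2023.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[9] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

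[10] Peng et al. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. Preprint.

[11] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[12] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[13] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[14] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[15] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing, 1982.

[16] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

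[17] S. M. Robinson. Normal maps induced by linear transformations. Mathematics of Operations Research, 1992.

[18] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[19] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Transactions on Information Theory, 1976.

[20] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.

[21] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[22] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

## Appendix A Convergence Analysis of Algorithm 2

**Proof of Theorem 2.8.** We analyze an ideal run in which any inaccurate output of Solve or Move is replaced by its exact target. There are polynomially many uses of these routines. With $\chi=(\epsilon/m)^C$, the ideal and actual runs therefore agree with probability at least $1-\epsilon$. If decoding fails, the actual run returns $0$. Since $\mathcal G\le C$, the replacement changes $\mathbb E\mathcal G$ by at most $C\epsilon$.

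Decoding is exact in the ideal run. Assign independent samples in advance to each block and iteration. Postponing lines 1–3 then changes no iterate, so we may analyze the run without postponement, continued to iteration $T$.

*Block estimators.* Condition on all the lists $I_t$, which fixes the restart times. By Lemma 2.7, consecutive pairs $(u_i^t,w_i^t)$ are within $C\epsilon$ of each other.

Let $\bar G_i=\mathbb E\widehat G_i$, viewed as a function of $(u,w)$. Apart from rounding, $z_i^t-\bar G_i(u_i^t,w_i^t)$ is a sum of martingale differences. The first has variance at most $C/Q^2$. There are fewer than $Q$ others, each with variance at most $C\epsilon^2/Q$. Rounding adds at most $Q\epsilon^2\le2\epsilon$. Lemma 2.6 now gives
$$\mathbb E\|z_i^t-\nabla\Phi_i(u_i^t)\|^2\le C\epsilon^2,\qquad\text{and hence}\qquad\mathbb E\|z_i^t-z_i^{t-1}\|^2\le C\epsilon^2 .$$

*Shared estimator.* Remove the conditioning. The list $I_t$ is independent of the past and of all the $z_i^t$, because these depend only on earlier lists. So $\bar z^t-\frac1m\sum_iz_{i,0}^t$ is a sum of fewer than $I$ martingale differences, each with second moment at most $C\epsilon^2/I$. It follows that $\mathbb E\|\bar z^t-\nabla_{x_0}F(x^t)\|^2\le C\epsilon^2$.

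*Descent.* Any vectors $a,z$ satisfy $\langle a,z/\|z\|\rangle\ge\|a\|-2\|a-z\|$. Applying this to the shared part and to each head, and using the smoothness of the $\Phi_i$, we get
$$\mathbb EF(x^{t+1})\le\mathbb EF(x^t)-\epsilon\,\mathbb E\mathcal G(x^t)+C\epsilon^2 .$$
Summing over $t$ gives $\mathbb E\mathcal G(x^{\hat t})\le\Delta/(\epsilon T)+C\epsilon\le C\epsilon$.

*Calls.* By Lemma 2.7, lines 1–2 cost $\widetilde O(1/\epsilon)$ per block and iteration on average, plus $\widetilde O(\epsilon^{-2})$ per restart. The per-iteration costs and the restarts of the stateful mode total $\widetilde O(m\epsilon^{-3})$.

The number of visits is at most
$$TI+m(T/I+T/Q+3)=O(\sqrt m\,\epsilon^{-2}+m\epsilon^{-1}).$$
In stateful mode, decoding costs $\widetilde O(1+R^{-2})=\widetilde O(1+4^{-b}\epsilon^{-2})$ per visit, by (3). In stateless mode, $2^b<1+8\epsilon/\varrho_0=\widetilde O(1)$, so the restart at each visit obeys the same bound. Multiplying gives the stated total.

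*Memory.* The colors occupy at most $\lceil bmD\rceil$ bits. Visit times are computed from the seed. For each block we retain $O(J)$ vectors in $\mathbb R^{d_1}$: its head, $z_{i,1}$, and its heads at the checkpoint times. We also retain the values of $x_0$ since the last full iteration, and its checkpoint values as of that iteration. These are $O(I+J)$ vectors in $\mathbb R^{d_0}$.

The vectors $z_{i,0}$ need not all be stored.

- In stateful mode, line 4 needs their increments and their sum. An increment is computed during the visit that needs it. The sum is kept in one accumulator, which is rebuilt when $Q\mid t$.
- In stateless mode, each visit computes $z_{i,0}$ itself. We retain it only for the at most $I$ blocks in the next list.

All stored vectors lie on a fixed refinement of the rounding grid. By Markov's inequality, with probability at least $1-\epsilon$ none has norm above $(m/\epsilon)^C$. Returning $0$ otherwise adds at most $C\epsilon$ to the error. Each coordinate then takes $O(\log(m(d_0+d_1)/\epsilon))$ bits, which gives $S_0$. ∎

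### A.1 Proof of Lemma 2.5

The oracle gives an unbiased estimate $\widehat P_i$ of $P_i$. It has variance at most $C$ and is $C$-Lipschitz in mean square.

For Solve, start at $v_0=0$ and let $v_{j+1}$ be the mean of $B$ copies of $\widehat P_i(u,v_j)$. The mean squared errors satisfy $E_{j+1}\le\bar\theta^2E_j+C/B$, with $E_0\le C(1+\|u\|)^2$.

For Move, the target $w'$ is the fixed point of $v\mapsto w+P_i(u',v)-P_i(u,w)$. Thus $|w'-w|\le C\|u-u'\|$. Start at $v_0=w$ and iterate this map, estimating the difference with $B$ common samples. Then
$$E_{j+1}\le\bar\theta^2E_j+\frac CB\big(\|u-u'\|^2+E_j\big).$$

Take $B=\lceil C'(1+\varrho^{-2})\rceil$ for Solve and $B=\lceil C'(1+\|u-u'\|^2/\varrho^2)\rceil$ for Move, with $C'$ large. After the stated logarithmic number of iterations, $E_j\le\varrho^2/36$. The error is then at most $\varrho/3$ with probability at least $3/4$.

Repeat $O(\log(1/\chi))$ times, and return a result that is within $2\varrho/3$ of more than half of the results. By Hoeffding's inequality, with probability at least $1-\chi$ a majority is within $\varrho/3$ of the target. In that case such a result exists and has error at most $\varrho$. ∎

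### A.2 Proof of Lemma 2.6

Danskin's theorem and the implicit function theorem give
$$\nabla\Phi_i=\nabla_uf_i-\nabla^2_{uy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i,$$
evaluated at the dual and lower-level solutions. Every factor is bounded and Lipschitz, and so is $\nabla\Phi_i$.

We use a stochastic Neumann series [22]. Hats denote oracle estimates at $(u,\Pi p,y)$, with a fresh sample for each index $j$. Set
$$a_0=0,\qquad a_j=a_{j-1}-\eta\widehat{\nabla^2_{yy}g_i}\,a_{j-1}+\eta\widehat{\nabla_yf_i}\quad(1\le j\le k).$$
With one more sample, put $\widehat G_i=\widehat{\nabla_uf_i}-\widehat{\nabla^2_{uy}g_i}\,a_k$.

For a fixed vector $a$,
$$\mathbb E\|a-\eta\widehat{\nabla^2_{yy}g_i}\,a\|^2\le(1-2\eta\mu+\eta^2L^2)\|a\|^2=\theta^2\|a\|^2 .$$
Hence $\|a_j\|_{L^2}\le\theta\|a_{j-1}\|_{L^2}+\eta L$, so these norms are bounded by $C$. Two runs with common samples, at inputs a distance $\xi$ apart, satisfy
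$$\|a_j-a_j'\|_{L^2}\le\theta\|a_{j-1}-a'_{j-1}\|_{L^2}+\eta L\xi\,(1+\|a'_{j-1}\|_{L^2}).$$
So $\|a_k-a'_k\|_{L^2}\le C\xi$. The last sample is independent of $a_k$, which gives the moment and Lipschitz bounds for $\widehat G_i$.

Finally, $\mathbb Ea_k$ is within $C\theta^k$ of $[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$. Taking $k=O(\log(1/\epsilon))$ bounds the bias at $w_i(u)$ by $\epsilon$. The Lipschitz bound extends this to other $w$. ∎

### A.3 Proof of Lemma 2.7

Let $v_l^k\in\mathcal N_l$ be the value most recently assigned to $v_l$ by step 0 or by line 2, as of the end of step $k$. We claim that
$$|v_J^k-w_i(u^0)|\le2\varrho_J,\qquad\big|v_l^k-\mathcal T_{u^{\tau_{l+1}(k)}\to u^{\tau_l(k)}}(v^k_{l+1})\big|\le2\varrho_l\quad(l<J).\tag{5}$$
This holds at $k=0$. Assume it holds at $k-1$, and note that $j<J$ because $0<k<Q$.

Line 1 starts from $v_0^{k-1}$. Suppose it has recovered $v_l^{k-1}$. By (2) and (5), the exact backward transport of this point is within $2K\varrho_l$ of $v_{l+1}^{k-1}$. The computed transport is within
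$$(2K+1)\varrho_l<\varrho_{l+1}/2$$
of it. Since $\mathcal N_{l+1}$ is $\varrho_{l+1}$-separated, rounding returns exactly $v_{l+1}^{k-1}$.

Line 2 therefore starts from $v_{j+1}^{k-1}$. For $l>j$, neither the checkpoint nor its time changes. For $l\le j$, Move and rounding each contribute an error of at most $\varrho_l$. This proves (5) at step $k$.

Now transport all the checkpoints to $u^k$. By (2), (5) and the triangle inequality,
$$|w^k-w_i(u^k)|\le2K\sum_{l=0}^J\varrho_l\le4K\varrho_J=\epsilon .$$

Step 0 costs $\widetilde O(\epsilon^{-2})$. A step with index $j$ transports over distances at most $2\epsilon q_{j+1}$, so it costs $\widetilde O(q_{j+1}^2)$. At most $k/q_j$ of the steps $1,\dots,k$ have index $j$. By (3), their total cost over all $j$ is $\widetilde O(kQ)$. ∎

## Appendix B Analysis of the Lower Bounds

**Proof of Theorem 3.4.** If $b>\log_2(1/\epsilon)$, the first term dominates, so we need the key instance only for $b\le\log_2(1/\epsilon)$. Then $1/\delta=O(\log(1/\epsilon))$, and the range of $m$ implies (4) for small $\epsilon$. The budgets below, and the value of $M$ in Lemma 3.2, are polynomial in $1/\epsilon$. The instances therefore fit in the stated dimensions after padding.

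*Coin instance.* Let $N\le rT/(10\sigma^2)$. By Markov's inequality, with probability at least $0.9$ there are fewer than $rT$ hits. In that case fewer than $T$ stages end. This budget has order $m\epsilon^{-3}$ with heads and $\epsilon^{-3}$ without.

*Key instance.* Let $N\le\lfloor T/2\rfloor n_*$. For $D\ge C\log(1/\epsilon)$, the event in Lemma 3.3 has probability at most $0.1$. Also $\Pr(\max_i\|k_i\|>2)\le me^{-D/2}\le0.1$.

Outside the event of Lemma 3.3, any two consecutive completed stages take more than $n_*$ calls. Indeed, the first has hits on two different blocks, so a visit starts within it. The second then supplies hits on $r$ distinct blocks after that start. Hence fewer than $T$ stages end.

Since $S/(rD)\le b/(1-8\delta)\le b+1$,
$$\lfloor T/2\rfloor\,n_*\ \ge\ c\,\frac{\delta^2}{\sqrt m\,\nu^2}\cdot\frac{m\,4^{-b}}{\sigma^2}.$$
The right side is at least $c\,\delta^{22}\sqrt m\,4^{-b}\epsilon^{-4}$ with heads, and at least $c\,\delta^{24}4^{-b}\epsilon^{-4}/\sqrt m$ without.

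*Conclusion.* Under either budget, Lemmas 3.1 and 3.2 show that, with probability at least $0.7$, the instance is admissible and $\mathcal G(\hat x)\ge4\epsilon$. Some fixed admissible instance therefore has $\mathbb E\mathcal G(\hat x)>\epsilon$. A successful algorithm must exceed both budgets, and hence half their sum. ∎

**Proof of Corollary 3.5.** Apply Theorem 2.8 with $b'=(S-S_0)/(mD)\ge b-1$, and compare with Theorem 3.4(a). The factor $(1+b)^{24}$ is polylogarithmic whenever the second term matters. ∎

**Proof of Corollary 3.6.** Given a $k$-block instance, copy each block $\lfloor m/k\rfloor$ times. Fill the remaining blocks with $f=-\|\alpha\|^2/2$ and $g=\|y\|^2/2$. This multiplies $\nabla F$ by a number in $[1/2,1]$. An algorithm for $m$ blocks thus solves the $k$-block problem to accuracy $2\epsilon$, with the same memory and number of calls. Apply Theorem 3.4(b) with $b=S/(kD)\le1$. ∎

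### B.1 Proof of Lemma 3.1

*Derivatives of the weights.* Write $\gamma_t=\sin^2\vartheta_t$, and consider the unit vector $\Xi=\bigotimes_t(\cos\vartheta_t,\sin\vartheta_t)$. The vectors $\Xi$, $\partial_t\Xi$ and $\partial_s\partial_t\Xi$ for $s<t$ are orthonormal, and $\partial_t^2\Xi=-\Xi$. As a function of $\vartheta$, the map $\Xi$ therefore has first and second directional derivatives of norm at most $1$ and $\sqrt3$.

Each $\vartheta_t$ depends only on $s_t$. Along any unit-speed line it follows that $\|\dot\Xi\|\le C/\delta$ and $\|\ddot\Xi\|\le C/\delta^2$. The $\pi_t$ are the squared norms of mutually orthogonal coordinate projections of $\Xi$. By Cauchy–Schwarz,
$$\sum_t\pi_t\le1,\qquad\sum_t|\dot\pi_t|\le C/\delta,\qquad\sum_t|\ddot\pi_t|\le C/\delta^2 .\tag{6}$$

*Regularity.* The functions $U_{t,i}$ and their first two derivatives are bounded by $C\sqrt m$. Apart from $\sum_t\pi_tU_{t,i}$, the function $\phi_i$ is separable over $t$. By (6),
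$$\|\nabla\phi_i\|\le C(\sqrt T+\sqrt m)/\delta,\qquad\|\nabla^2\phi_i\|\le C\sqrt m/\delta^2 .$$
After scaling, (4) gives $\|\nabla\Phi_i\|,\|\nabla^2\Phi_i\|\le C$.

The bounds (6) also control the value, gradient and Hessian of $\psi_i$:

- With heads, they are at most $C\omega$, $C$ and $C/\omega$.
- Without heads, they are at most $C\sqrt m$, $C\sqrt m/\delta$ and $C\sqrt m/\delta^2$.

In the coin instance this gives $\|\nabla H_i\|,\|\nabla^2H_i\|\le C\sigma$. The factor $1-\zeta/\sigma^2$ has mean zero and variance at most $\sigma^{-2}$, so Assumption 2.3 holds.

In the key instance it gives
$$|H_i|\le C\sigma^2,\qquad\|\nabla H_i\|\le C\sigma,\qquad\|\nabla^2H_i\|\le C .$$
The cutoff in $w$ has first and second derivatives bounded by $C/R_0$ and $C/R_0^2$. Its product with $H_i$ thus has bounded gradient and Hessian. For $C_1$ large, the Hessian of this product in $w$ has norm at most $1/2$, so $f_i$ is $\frac12$-strongly concave in $\alpha$.

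The product vanishes near $k_i$. Hence $k_i$ is the dual and lower-level solution, and the block objective is $\Phi_i$ plus a constant. The noise is additive with variance at most $1$.

*Initial gap.* Put
$$\bar e_t=\frac1{\sqrt m}\sum_ie_{t,i},\qquad\tilde e_t=\frac1{\sqrt m}\sum_i\Gamma(4c_{t,i}-1)\,e_{t,i},$$
with $\tilde e_t=\bar e_t$ when there are no heads. Then $\|\tilde e_t\|\le\|\bar e_t\|=1$, so $\bar U_t=\frac1m\sum_iU_{t,i}$ satisfies $|\bar U_t|\le3$. The function $\phi=\frac1m\sum_i\phi_i$ has initial gap at most $7T+6\le13T$. The scaled gap is at most $1$.

*An inequality for the soft projection.* We claim that
$$\|v\|\ge\tfrac12\ \text{ and }\ \langle v,\rho(s)\rangle\le(1-\tfrac\delta2)\|v\|\quad\Longrightarrow\quad\|\delta^2\rho(s)-\nabla\rho(s)v\|\ge\delta^3/8 .\tag{7}$$
Let $\hat v=v/\|v\|$ and $a=\langle\hat v,\rho\rangle$. We have $\nabla\rho\,\hat v=(\hat v-a\rho)/\ell$ and $1-a^2\ge1-\|\rho\|^2=\ell^{-2}$. Therefore
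$$
\begin{aligned}
\langle\delta^2\rho-\nabla\rho\,v,\ \rho-\hat v\rangle&=\frac{\|v\|}{\ell}\Big(1-a^2-\frac a{\ell^2}\Big)+\delta^2\Big(1-a-\frac1{\ell^2}\Big)\\
&\ge\frac{\delta}{4\ell^3}+\frac{\delta^3}2-\frac{\delta^2}{\ell^2}.
\end{aligned}
$$
If $\ell^2\ge4/\delta$, the subtracted term is at most $\delta^3/4$. Otherwise it is at most the first term, because $\delta\le1/64$. The inner product is thus at least $\delta^3/4$. Since $\|\rho-\hat v\|\le2$, this proves (7).

*Large gradient.* Suppose $\bar a_T<1-\delta$, and let $t$ be the first index with $\bar a_t<1-\delta$. Then $\gamma_s=1$ for all $s<t$.

With the $\bar U_s$ held fixed, $\sum_s\pi_s\bar U_s$ is affine in $\gamma_t\in[0,1]$ and bounded by $3$. Its slope is at least $-6$, which the term $-6\gamma_t$ in $\phi$ compensates. Both $\gamma_t$ and $\Psi_t$ are nondecreasing in $\bar a_t$, so
$$\nabla_{s_t}\phi=\beta\big[\delta^2\rho(s_t)-\nabla\rho(s_t)v\big],\qquad v=g\,\bar e_t+\pi_t\tilde e_t,\qquad g\ge\frac1\beta\frac{d\Psi_t}{d\bar a_t}\ge0 .$$

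Suppose $v$ is within $g'\delta/4$ of $g'\bar e_t$ for some $g'\ge1$. Then
$$\langle v,\rho\rangle\le g'(1-3\delta/4)\le(1-\delta/2)\|v\|,$$
and (7) gives $\|\nabla_{s_t}\phi\|\ge\beta\delta^3/8$. There are three cases.

1. Suppose $\bar a_t\ge1-2\delta$. Then $g\ge1/\beta$, and $g'=g$ works.

2. Suppose $\bar a_t<1-2\delta$, and at most $\delta^2m/16$ heads have $c_{t,i}<1/2$. This includes the version without heads. Then $\pi_t=1$ and $\|\tilde e_t-\bar e_t\|\le\delta/4$, so $g'=g+1$ works.

3. Suppose $\bar a_t<1-2\delta$, and more than $\delta^2m/16$ heads have $c_{t,i}<1/2$. Since $\sum_ia_{t,i}^2\le1$, at most $\delta^2m/64$ indices have $8\beta\sqrt m\,|a_{t,i}|>1$. At least $\delta^2m/32$ heads therefore have $c_{t,i}<1/2$ and $\partial U_{t,i}/\partial c_{t,i}\ge1$. For each of them, (7) gives $\|\nabla_{h_{t,i}}\phi_i\|\ge\delta^3/8$.

In every case, scaling gives $\mathcal G(x)\ge\nu\delta^5/256=4\epsilon$. ∎

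### B.2 Proof of Lemma 3.2

During stage $t$, call a pair $(s,i)$ *known* if $s<t$, or if $s=t$ and block $i$ has been hit in this stage.

Define a simulated oracle as follows. It first decides whether the call is a hit and updates the known pairs. It then answers with $e_{s,i}$ and $e'_{s,i}$ replaced by zero for all unknown pairs. In the simulated run, the vectors of unknown pairs remain independent and uniform given the history.

Call a query point or the output *good* if every $a_{s,i}$ and $c_{s,i}$ that it defines, for pairs unknown when it is chosen, has absolute value below $\delta^2/\sqrt m$. Each such quantity has conditional second moment at most $1/M$, and there are at most $6NTm$ of them. By Chebyshev's inequality, all points of the simulated run are good with probability at least $0.9$.

Consider a good point chosen during stage $t\le T$. At most $r-1<(1-8\delta)m$ pairs of that stage are known. By Cauchy–Schwarz,
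$$\bar a_s<\sqrt{1-8\delta}+\delta^2<1-3\delta\qquad\text{for all }s\ge t .\tag{8}$$
The same bound holds after unknown vectors are set to zero. Near this point, $\gamma_s=\Psi_s=0$ for $s\ge t$, and $\pi_s=0$ for $s>t$. Thus $\phi_i$ and $\psi_i$ involve only earlier stages and the pair $(t,i)$.

If $(t,i)$ is known after the update, the true and simulated answers agree. Otherwise the call is not a hit, and the answer involves this pair only through $U_{t,i}-V_{t,i}$. That difference vanishes near the point. Without heads it is identically zero, and with heads $|c_{t,i}|<\omega<1/4$.

On the good event, the true and simulated runs therefore agree until $T$ stages have ended. If fewer stages end, (8) applies to the output. ∎

### B.3 Proof of Lemma 3.3

Fix the random seed and the vectors $e_{t,i},e'_{t,i}$. Attach an independent Gaussian noise vector to each call number. Put $n=\lfloor n_*\rfloor$. We may assume $n\ge r$, since otherwise the event is impossible.

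Fix a starting call number, a string of $S$ bits, and $r$ designated calls among the next $n$. Start the algorithm from this string, which is independent of the keys, and run the following experiment.

- At a designated call, abort unless it is a hit on a block whose key is still hidden. If it is such a hit, reveal that key.
- At any other call to a block with a hidden key, draw the sample and answer as if the call were not a hit.
- Answer calls to blocks with revealed keys truthfully.

Suppose that, in the true run from this string, the first hits on the first $r$ distinct blocks occur at the designated calls. Then the experiment coincides with that run and does not abort.

Until it aborts, the experiment depends on a hidden key only through Gaussian samples. Consider the $j$-th designated call, and let $n_j$ count the calls to its block so far in the experiment, including this one. Before the call, the key is conditionally Gaussian with covariance $I_D/(Dn_j)$.

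The unit ball in $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. Bounding the Gaussian density by its maximum, and allowing two query points, the conditional probability of a hit is at most
$$p_j=2\,(eR_0^2n_j)^{D/2}.$$
Each $p_j$ is determined before its call. Taking conditional expectations successively gives
$$\mathbb E\Big[\mathbf 1\{\text{no abort}\}\prod_{j=1}^rp_j^{-1}\Big]\le1 .$$

When there is no abort, the $r$ blocks are distinct, so $\sum_jn_j\le n$. By the arithmetic–geometric mean inequality,
$$\prod_{j=1}^rp_j\le2^r\Big(\frac{eR_0^2n}{r}\Big)^{rD/2}\le2^r\,2^{-S}\,2^{-rD}.$$
This quantity therefore bounds the probability of not aborting.

There are at most $N$ starting call numbers, $2^S$ strings and $n^r$ choices of designated calls. At the start of any visit, the actual memory content is one of these strings. A union bound gives $N(2n)^r2^{-rD}$. ∎
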